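# The Message Complexity of Strongly Monotone N-Player Games, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

In a distributed game, each player optimizes against the strategies it last received from its opponents. Most analyses count synchronization rounds. We count individual messages. Suppose the game is $\mu$-strongly monotone and a symmetric matrix $L$ bounds the influence of each player on each other player's gradient. For every such $L$, with unlimited local computation and unrestricted dimension, the worst-case number of strategy messages needed for relative error $\varepsilon$ is $(|\mathcal C|+\Gamma/\mu)\log(1/\varepsilon)$. Here $\mathcal C$ is the set of channels, and

$$\Gamma=\max_{\|u\|_4=1}\Big(\sum_{i,j}\sqrt{L_{ij}}\,u_iu_j\Big)^2\ \text{ (peer-to-peer)},\qquad \Gamma=\max_{\|v\|_2=1}\|Lv\|_{2/3}\ \text{ (broadcast)}.$$

This holds up to one additive message per channel and factors polylogarithmic in $N$, $\|L\|/\mu$ and $\mu/L_{\min}$, where $L_{\min}$ is the smallest nonzero coupling. We also characterize the accuracy attainable with a separate budget on each channel. The upper bounds use a variant of Decoupled SGD with fixed synchronization intervals. The lower bounds cover all randomized, adaptive protocols that evaluate opponents only in the span of the vectors received from them. For broadcast, they also cover arbitrary messages and arbitrary gradient queries.

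## 1 Introduction

Multi-agent reinforcement learning, adversarial training and market models all lead to games in which an agent's loss depends on what the others do. When the agents run on separate devices, each look at an opponent's strategy costs a message. Zindari et al. [2024] proposed Decoupled SGD for this situation. Players train against frozen copies of their opponents and refresh all copies every $K$ steps, either peer-to-peer or through a server. For a two-player quadratic game, they also studied the best choice of $K$.

A round is a coarse unit. It costs up to $N(N-1)$ messages, and it treats players who barely interact like players who are tightly coupled. The underlying question is finer: **who needs to hear from whom, and how often?**

Two kinds of saving are plausible. First, weak links could be refreshed less often than strong ones. Second, links could be sampled at random, or a player could speak only when it has news. We quantify the first saving for strongly monotone games with any symmetric pattern of coupling bounds. We also show that, in the worst case, the second adds only logarithmic factors, although sampling is known to save a factor $\sqrt N$ in some bilinear games.

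### 1.1 Contributions

- We give a variant of Decoupled SGD in which every link can have its own staleness bound $\tau_{ij}$. Its rate depends on the couplings through the spectral norm of $(L_{ij}\tau_{ij})$ (Theorem 1).
- We determine, up to logarithmic terms, the best error exponent for any assignment of message budgets to channels (Theorem 2). The main step is a lower bound against randomized and adaptive schedules, based on a new nonlinear hard game.
- We derive the total message complexity stated in the abstract, together with explicit near-optimal synchronization frequencies (Theorem 3).
- For broadcast, we remove the span restriction and allow messages with arbitrary content (Theorem 4).

Section 2 defines the model, Section 3 reviews earlier work, and Section 4 fixes assumptions and notation. Section 5 presents the algorithm, and Sections 6 and 7 state the results. All proofs are in the appendix.

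## 2 Problem formulation

There are $N\ge2$ players. Player $i$ controls $x^i\in\mathbb R^{d_i}$ and minimizes $f_i(z)$, where $z=(x^1,\dots,x^N)$. Write $G_i=\nabla_{x^i}f_i$ and $G=(G_1,\dots,G_N)$. We seek the Nash equilibrium $z^\star$, which solves $G(z^\star)=0$.

A *link* is an ordered pair $(i,j)$, $i\ne j$, such that $G_i$ is allowed to depend on $x^j$. On this link, $j$ is the sender and $i$ the receiver. Links are grouped into a set $\mathcal C$ of *channels* in one of two ways.

- **Peer-to-peer:** each link is its own channel.
- **Broadcast:** all links with the same sender form one channel.

A *message* delivers one vector in the sender's strategy space along all links of one channel.

**Protocols.** Let $V_{ij}$ be the span of the vectors delivered so far from $j$ to $i$, initially $\{0\}$. At all times, a protocol knows the entire restriction of each $f_i$ to

$$\mathbb R^{d_i}\times\prod_{j\ne i}V_{ij}.$$

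From this pooled knowledge and a random seed, it chooses the next channel and vector, or stops and outputs any point $\hat z$. Its number of messages must have some finite bound independent of the game.

Local computation and coordination are therefore free. The protocol pays only for giving a player a new opponent strategy to evaluate. The model includes local SGD, exact best responses, extrapolation of opponents, link sampling and event-triggered communication. A strategy relayed from $j$ to $i$ through other players counts as a message on $(i,j)$.

## 3 Related works

**Games with intermittent communication.** Decoupled SGD was analyzed by Zindari et al. [2024, 2025] and, under the name PEARL-SGD, by Yoon et al. [2025]. Balani et al. [2026] add compression. The closest result is by Luo et al. [2026]. They determine the optimal number of rounds for two-player convex-concave problems among gradient-span methods, and extend their upper bound to many players. We let each channel have its own schedule and prove a nearly matching lower bound for every symmetric coupling matrix.

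**Block sampling.** Stochastic primal-dual methods update one random block at a time [Zhang and Xiao, 2017, Chambolle et al., 2018]. Nguyen et al. [2026] bound the number of evaluations of each partial gradient in multiblock saddle problems, under blockwise Lipschitz conditions like ours. They count gradient calls, and their lower bounds match when the couplings form disjoint pairs.

**Delayed feedback.** Learning in games with delays is studied by Ao et al. [2022], Fujimoto et al. [2026] and Esposito et al. [2026]. The last of these also uses several anchors, within an optimistic method. These works treat the delays as given. Here the protocol chooses when to communicate, and the lower bound must cover every such choice.

**Techniques.** Our upper bound uses multipliers for monotone nonlinearities [Zames and Falb, 1968], with exponential weights as in Lessard et al. [2016]. Our lower bound hides a chain of directions at random, following Nemirovski and Yudin [1983] and Woodworth and Srebro [2016]. It also adapts the extremal method of finding an expanding subgraph inside any graph [Komlós and Szemerédi, 1996]. The new ingredient is to combine a player's neighbors by decreasing rearrangement in place of averaging.

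## 4 Setting and preliminaries

**Assumption 1.** *$G$ is continuous, and $\langle G(z)-G(\bar z),z-\bar z\rangle\ge\mu\|z-\bar z\|^2$ for some $\mu>0$.*

**Assumption 2.** *$L$ is a symmetric nonnegative matrix with zero diagonal and no zero row. Whenever $x^i=\bar x^i$,*

$$\|G_i(z)-G_i(\bar z)\|\le\sum_{j\ne i}L_{ij}\|x^j-\bar x^j\|.$$

The links are the pairs with $L_{ij}>0$. Only the bounds are symmetric: the game need not be zero-sum or have a potential. Let $\mathcal G(\mu,L)$ be the class of all such games, in all dimensions. Protocols know $\mu$ and $L$.

### 4.1 Notations and basic definitions

Matrix norms are spectral norms, and $\circ$ is the entrywise product. Let $L_{\min}$ be the smallest positive entry of $L$. Our logarithmic factors are powers of

$$\chi=\big\lceil\log_2\big(2N+\|L\|/\mu+\mu/L_{\min}\big)\big\rceil\ge3.$$

The symbol $C$ denotes an absolute constant that may change between occurrences.

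For $F\subseteq\mathcal C$, the matrix $L_F$ keeps the entries of $L$ on the channels in $F$ and is zero elsewhere. For positive numbers $R=(R_c)_{c\in\mathcal C}$, the matrix $L/R$ divides the entries on channel $c$ by $R_c$. Define

$$\rho(R)=\frac{\|L/R\|}{\mu}+\frac1{R_{\min}},\qquad \Gamma=\inf_{R>0}\Big(\sum_cR_c\Big)\|L/R\|.\tag{1}$$

The *relative error* of a protocol is the supremum of $\mathbb E\|\hat z-z^\star\|^2/\|z^\star\|^2$ over games in $\mathcal G(\mu,L)$ with $z^\star\ne0$. We study two quantities.

- $\mathrm{Err}(R)$ is the infimum of the relative error over protocols that, on every game, send at most $R_c$ messages in expectation on each channel $c$.
- $\mathrm{Msg}(\varepsilon)$ is the infimum of the worst-case expected total number of messages over protocols with relative error at most $\varepsilon$.

## 5 Anchored Decoupled SGD for N-player games

Links refreshed at different frequencies cause errors on different time scales. To damp all of them, each player keeps moving averages of its own past strategies, one per dyadic scale. Every step starts from a mixture of these anchors.

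**Algorithm 1: Anchored Decoupled SGD**

1. **Input:** a step size $\gamma\le1/(2\mu)$ and a commonly known point $z_0$.
2. Set $m=\lceil\log_2(1/(\gamma\mu))\rceil$. For $k=0,\dots,m$, set $\beta_k=2^{-k}$, $p_k=\beta_k/\sum_{l=0}^m\beta_l$ and $a_k^i=x_0^i$.
3. For $t=1,\dots,T$, each player $i$ does the following, using its stored copies $y_t^i$ of its opponents.
   - Form $\bar x_t^i=\sum_kp_ka_k^i$.
   - **Option I (SGD):** set $x_t^i=\bar x_t^i-\gamma\big(G_i(x_{t-1}^i;y_t^i)+\xi_t^i\big)$.
   - **Option II (local solve):** set $x_t^i=\arg\min_x\big\{f_i(x;y_t^i)+\|x-\bar x_t^i\|^2/(2\gamma)\big\}$.
   - Update $a_k^i\leftarrow(1-\beta_k)a_k^i+\beta_kx_t^i$ for all $k$.
   - Send $x_t^i$ on the channels scheduled for step $t$.
4. **Output:** $z_T$.

With fresh strategies and a single anchor of rate $1/2$, Option I would be the optimistic gradient method of Popov [1980]. Option I needs one more assumption.

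**Assumption 3.** *Each $G_i$ is $S$-Lipschitz in $x^i$. Conditionally on the past and the current copies, the joint noise $\xi_t$ has mean zero and second moment at most $\sigma^2$.*

For Option II we do not need Assumption 3, and we set $S=\sigma=0$ in all formulas.

## 6 Convergence analysis

### 6.1 Link-dependent staleness

Set $z_t=z_0$ for $t\le0$. Link $(i,j)$ has *staleness at most* $\tau_{ij}\in\mathbb N$ if, at each step $t$, player $i$ uses a copy $x^j_{t-\delta}$ with $1\le\delta\le\tau_{ij}$. The age $\delta$ may vary and need not be known to the player.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and also Assumption 3 for Option I. Put $\Lambda=\|L\circ\tau\|+S$. If $\gamma\le1/(40\Lambda+2\mu\tau_{\max})$, then*

$$\mathbb E\|z_T-z^\star\|^2\le e^{-\frac{\gamma\mu T}{2m+2}}\Big(\|z_0-z^\star\|^2+(2m+2)\frac{\|G(z_0)\|^2}{\mu^2}\Big)+\frac{\gamma\sigma^2}{\mu}+(2m+2)\Big(\frac{40\gamma\Lambda\sigma}{\mu}\Big)^2.$$

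**Discussion.** Each coupling is multiplied only by the staleness of its own link. The admissible step size is inversely proportional to the coupling, whereas the N-player analysis of Zindari et al. [2024] requires an inverse square of the Lipschitz constant.

### 6.2 A budget for every channel

**Theorem 2.** *For every class $\mathcal G(\mu,L)$, either type of channel, and all integer budgets $R_c\ge1$,*

$$\frac1{C\chi\,\rho(R)}-C\chi\ \le\ \log\frac1{\mathrm{Err}(R)}\ \le\ \frac{C\chi^4}{\rho(R)}.$$

*The left inequality is achieved by Option II on a fixed periodic schedule, after one initial best response.*

**Discussion.** A single spectral norm decides, up to logarithmic factors, whether a vector of budgets is sufficient. Exact local solves are not essential. Under Assumption 3 with $\sigma=0$, Option I achieves the left inequality with $\chi$ increased by $\lceil\log_2(1+S/\mu)\rceil$. The noise terms in Theorem 1 can be reduced by local mini-batching, which costs no messages.

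### 6.3 The total number of messages

**Theorem 3.** *For every class $\mathcal G(\mu,L)$, either type of channel, and $0<\varepsilon<1$, put $\mathcal M=|\mathcal C|+\Gamma/\mu$. Then*

$$\frac{\mathcal M}{C\chi^4}\log\frac1\varepsilon-|\mathcal C|\ \le\ \mathrm{Msg}(\varepsilon)\ \le\ C\chi\,\mathcal M\Big(\chi+\log\frac1\varepsilon\Big).$$

*The value $\Gamma$ and a minimizer $R^\star$ in (1) are*

$$\text{peer-to-peer:}\quad\Gamma=\max_{\|u\|_4=1}\Big(\sum_{i,j}\sqrt{L_{ij}}\,u_iu_j\Big)^2,\qquad R^\star_{ij}=\sqrt{L_{ij}}\,u_iu_j,\tag{2}$$

$$\text{broadcast:}\quad\Gamma=\max_{\|v\|_2=1}\Big(\sum_j|(Lv)_j|^{2/3}\Big)^{3/2},\qquad R^\star_j=(Lv)_j^{2/3},\tag{3}$$

*where $u$ and $v$ are nonnegative maximizers.*

**Discussion.** Channels should be used in proportion to $R^\star$, on top of a common minimum frequency. The lower bound also covers protocols that move their budget between channels as they learn about the game. In the following peer-to-peer examples we omit logarithms and take $\varepsilon$ small.

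- **Decaying interactions.** Let $L_{ij}=L_0|i-j|^{-3}$. Then $\|L\|=\Theta(L_0)$ and $\Gamma=\Theta(NL_0)$. By Theorem 2, any method based on full rounds needs $N^2L_0/\mu$ messages, while the optimum is $N^2+NL_0/\mu$. This saves a factor $N$ when $L_0/\mu\ge N$.
- **Uniform interactions.** Let $L_{ij}=L_0$ for all $i\ne j$. Then $\Gamma=|\mathcal C|\,\|L\|$, so full synchronization is optimal. Sampling opponents does not help, even though each one has only a small share of the total influence.
- **A star.** Let one player be coupled with strength $L_0$ to all the others. Then $\Gamma=2(N-1)^{3/2}L_0$. For bilinear saddle problems on this star, sampling one leaf per step needs only $N+NL_0/\mu$ messages [Chambolle et al., 2018]. General games are therefore harder by a factor $\sqrt N$ when $L_0\ge\mu$, and bilinear saddle instances could not prove Theorem 3.

## 7 Broadcasts with arbitrary content

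A *blackboard protocol* runs for a number of steps that has some finite bound independent of the game. A player's view consists of a shared random seed, the board, and its own oracle answers. In each step:

1. Every player $i$ queries $(f_i(z),G_i(z))$ at any point $z$ determined by its view.
2. At most one player writes an arbitrary function of its view on the board. The rule that selects the writer may depend on all views.

The output is any function of all views. Only writes are counted as messages.

**Theorem 4.** *For broadcast channels, the lower bound on $\mathrm{Err}(R)$ in Theorem 2 and the lower bound on $\mathrm{Msg}(\varepsilon)$ in Theorem 3 also hold for blackboard protocols. They hold even on games satisfying Assumption 3 with $S=\mu+\|L\|$ and $\sigma=0$.*

**Discussion.** On these games, broadcasting gradients or entire histories saves at most logarithmic factors over Algorithm 1. For peer-to-peer channels, some restriction on content is unavoidable. On a connected network, $2(N-1)$ unrestricted messages can gather and redistribute everything.

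## 8 Conclusion

For strongly monotone games with symmetric coupling bounds, fixed synchronization intervals chosen separately for each channel are optimal up to logarithmic factors. We have not determined the exact powers of the logarithms. The hard games are general-sum, nonlinear and high-dimensional, so smaller bounds may hold for zero-sum games, pairwise-additive games or fixed dimension.

## A Appendix

We use two standard facts about nonnegative matrices. The spectral norm is monotone in the entries. If such a matrix is symmetric and has a positive eigenvector, the corresponding eigenvalue equals its norm.

### A.1 Error caused by outdated strategies

In A.1 and A.2, translate so that $z^\star=0$. Put $\nu=\gamma\mu/(2m+2)$, $q=1-\nu$ and $r=q^{-1/2}$. Since $m\ge1$, we have $\nu\le\gamma\mu/4\le\beta_m/2$ and $r\le1+\nu$.

Unrolling the anchors gives

$$\bar z_t=\sum_{h\ge1}\pi_hz_{t-h},\qquad\pi_h=\sum_{k=0}^mp_k\beta_k(1-\beta_k)^{h-1},\qquad\sum_{h\ge1}\pi_h=1.$$

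The weights satisfy $\beta_k/2\le p_k\le\beta_k$, so

$$\sum_h\pi_hq^{-h}=\sum_k\frac{p_k\beta_k}{\beta_k-\nu}\le1+2\nu(m+1)=1+\gamma\mu.\tag{4}$$

For $1\le t\le T$, let $e_t$ be $G(z_t)$ minus the noiseless gradient used at step $t$. In Option II, that gradient has blocks $G_i(x_t^i;y_t^i)$. Set $e_t=0$ for all other $t$. Let $b_t$ equal $G(z_0)$ for $t\le0$, equal $-\xi_t$ for $1\le t\le T$, and equal $0$ for $t>T$. For all $t\le T$,

$$z_t-\sum_h\pi_hz_{t-h}+\gamma G(z_t)=\gamma(e_t+b_t).\tag{5}$$

For $t>T$, define $z_t$ by (5). This is possible because $I+\gamma G$ is a bijection.

For a sequence $y$, write $\|y\|_q^2=\sum_{t\in\mathbb Z}q^{-t}\|y_t\|^2$ and $\Delta y_t=y_t-y_{t-1}$. The next two lemmas hold on every sample path.

**Lemma 5.** $\|\Delta z\|_q\le10\gamma\|e+b\|_q$.

*Proof.* For $t>T$, strong monotonicity gives $(1+\gamma\mu)\|z_t\|\le\sum_h\pi_h\|z_{t-h}\|$. By (4) and induction, $\|z_t\|=O(q^t)$ as $t\to\infty$. Hence $\|z\|_q<\infty$. By (5), the sequence $g_t=G(z_t)-\mu z_t$ also has finite norm.

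Take the transform $\hat y(\omega)=\sum_tr^ty_te^{-\mathrm i\omega t}$. By Parseval's identity, its normalized $L^2$ norm is $\|y\|_q$. Equation (5) becomes

$$H\hat z+\gamma\hat g=\gamma(\hat e+\hat b),\qquad H(\omega)=1+\gamma\mu-\sum_h\pi_hr^he^{-\mathrm ih\omega}.$$

Let $M=\operatorname{Re}H$. Expanding the squares and using (4),

$$2M=c_0+\sum_h\pi_h|1-r^he^{-\mathrm ih\omega}|^2,\qquad c_0=1+2\gamma\mu-\sum_h\pi_hq^{-h}\ge\gamma\mu.\tag{6}$$

The operator $G-\mu I$ is monotone and vanishes at $0$. Thus $\langle g_t,z_t\rangle\ge0$ and $\langle g_t-g_{t-h},z_t-z_{t-h}\rangle\ge0$. Sum these inequalities with weights $q^{-t}$. Parseval's identity and (6) then give $\int M\operatorname{Re}\langle\hat g,\hat z\rangle\ge0$. Pairing the transformed equation with $M\hat z$ and applying Cauchy–Schwarz yields

$$\|M\hat z\|_{L^2}\le\gamma\|e+b\|_q.\tag{7}$$

It remains to bound $M$ from below. Put $s=|1-e^{-\mathrm i\omega}|\le2$. Since $r\ge1$, (6) gives

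$$M\ge\frac{\gamma\mu}2+\sum_h\pi_h(1-\cos h\omega)=\frac{\gamma\mu}2+\sum_kp_k\frac{(1-\beta_k/2)s^2}{\beta_k^2+(1-\beta_k)s^2}.$$

If $s\ge\beta_m$, choose $k$ with $\beta_k\le s\le2\beta_k$. That term is at least $\beta_ks^2/(4\beta_k^2+4s^2)\ge s/10$. Otherwise $s<\gamma\mu$. In both cases,

$$10M\ge s+\gamma\mu\ge|1-re^{-\mathrm i\omega}|.$$

The transform of $\Delta z$ is $(1-re^{-\mathrm i\omega})\hat z$, so (7) proves the claim. □

**Lemma 6.** $\|e\|_q\le40\gamma\Lambda\|b\|_q$.

*Proof.* The Lipschitz assumptions give

$$\|e_t^i\|\le S\|\Delta x_t^i\|+\sum_jL_{ij}\sum_{h=0}^{\tau_{ij}-1}\|\Delta x^j_{t-h}\|.$$

A shift by $h\le\tau_{\max}$ multiplies $\|\cdot\|_q$ by $r^h\le e^{\nu\tau_{\max}}\le2$. Therefore

$$\|e^i\|_q\le S\|\Delta x^i\|_q+2\sum_jL_{ij}\tau_{ij}\|\Delta x^j\|_q.$$

Take the Euclidean norm over $i$ and apply Lemma 5:

$$\|e\|_q\le2\Lambda\|\Delta z\|_q\le20\gamma\Lambda\big(\|e\|_q+\|b\|_q\big).$$

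The claim follows because $\|e\|_q$ is finite and $20\gamma\Lambda\le1/2$. □

### A.2 Proof of Theorem 1

For $1\le t\le T$, strong monotonicity and (5) give $(1+\gamma\mu)\|z_t\|\le\|\bar z_t-\gamma\xi_t\|+\gamma\|e_t\|$. Square this, apply Young's inequality with parameter $\gamma\mu$, and take expectations. Using Jensen's inequality for $\bar z_t$,

$$(1+\gamma\mu)\mathbb E\|z_t\|^2\le\sum_h\pi_h\mathbb E\|z_{t-h}\|^2+\gamma^2\sigma^2+\frac\gamma\mu\mathbb E\|e_t\|^2.$$

By (4) and induction, starting from the trivial case $t\le0$,

$$\mathbb E\|z_t\|^2\le\frac{\gamma\sigma^2}\mu+q^t\Big(\|z_0\|^2+\frac\gamma\mu\sum_{1\le s\le t}q^{-s}\mathbb E\|e_s\|^2\Big).$$

At $t=T$, the sum equals $\mathbb E\|e\|_q^2$. By Lemma 6 it is at most

$$(40\gamma\Lambda)^2\,\frac{\|G(z_0)\|^2+q^{-T}\sigma^2}{\nu}.$$

Finally, use $\gamma/(\mu\nu)=(2m+2)/\mu^2$, $40\gamma\Lambda\le1$ and $q^T\le e^{-\nu T}$. □

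### A.3 Cores

The lower bound starts from sets of channels in which no half retains the full spectral norm. Put $\alpha=1/(2\chi)$ and $w=49\chi^2$. A nonempty set $F\subseteq\mathcal C$ is a *core* if

$$\|L_{F'}\|\le(|F'|/|F|)^\alpha\|L_F\|\quad\text{for all }F'\subseteq F.$$

**Lemma 7.** *Every nonempty $H\subseteq\mathcal C$ contains a core $F$ with $\|L_F\|\ge\|L_H\|/2$.*

*Proof.* Maximize $\|L_F\|/|F|^\alpha$ over nonempty $F\subseteq H$. A maximizer is a core. The norm bound follows from $|H|^\alpha\le N^{1/\chi}\le2$. □

Given a core $F$, create a *node* $i^-$ for each nonzero row $i$ of $L_F$, and a node $j^+$ for each nonzero column $j$. Player $i$ owns the nodes $i^-$ and $i^+$. On these nodes define

$$A_F=\begin{pmatrix}0&L_F\\L_F^\top&0\end{pmatrix},\qquad A=A_F,\qquad\lambda=\|A\|=\|L_F\|.$$

Let $v\ge0$ be a unit vector with $Av=\lambda v$. The next lemma shows that $v>0$. We can therefore define

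$$P_{ab}=\frac{A_{ab}v_b}{\lambda v_a},\qquad\text{so that}\qquad\sum_bP_{ab}=1,\qquad\sum_av_a^2P_{ab}=v_b^2.\tag{8}$$

**Lemma 8.** *Every node satisfies $v_a\ge2^{-4\chi}$. Moreover, let $F'\subseteq F$ with $|F'|\le|F|/2$. Obtain $P'$ from $P$ by setting to zero the entries $(i^-,j^+)$ whose channel is not in $F'$. Then any vector $y$ with $y\le2\cdot\mathbf1+P'y$ has all entries smaller than $w$.*

*Proof.* Let $c\in F$ have sender $j$. Apply the core property to $F\setminus\{c\}$:

$$2\lambda v_{j^+}^2\ge v^\top A_{\{c\}}v\ge\lambda-\lambda(1-1/|F|)^\alpha\ge\lambda\alpha/|F|.$$

Hence $v_{j^+}^2\ge1/(4\chi N^2)\ge2^{-4\chi}$. Every node $i^-$ has a neighbor $j^+$, so $v_{i^-}\ge(L_{\min}/\lambda)v_{j^+}\ge2^{-4\chi}$.

Next put

$$A'=\begin{pmatrix}0&L_{F'}\\L_F^\top&0\end{pmatrix}.$$

Then $\|A'\|\le\lambda$ and $\|A'^2\|\le2^{-\alpha}\lambda^2$. Since $P'$ is substochastic,

$$(P'^h\mathbf1)_a=\frac{(A'^hv)_a}{\lambda^hv_a}\le\min\big\{1,\,2^{4\chi-\alpha\lfloor h/2\rfloor}\big\}.$$

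Using $1-2^{-\alpha}\ge\alpha/2$, the sum over $h\ge0$ is at most $2(8\chi^2+4\chi)\le24\chi^2$. Iterating the inequality for $y$ gives $y_a\le48\chi^2<w$. □

### A.4 The hard game

If a player averaged its neighbors, one fresh neighbor could reveal the next hidden direction. The following map prevents this while remaining nonexpansive.

Fix a node $a$ and an integer $n$ divisible by $w$. Given vectors $y_b\in\mathbb R_+^n$ for the neighbors $b$ of $a$, define $\Phi_a(y)\in\mathbb R_+^n$ separately on each window $\{B+1,\dots,B+w\}$, where $B$ is a multiple of $w$.

1. Give each entry $y_{b,k}$ in the window the mass $P_{ab}$. The total mass is $w$.
2. Sort the entries in decreasing order and lay them out on intervals whose lengths are their masses. This gives a step function $y^\downarrow$ on $[0,w]$.
3. Set $\Phi_a(y)_{B+k}=\int_{k-1}^ky^\downarrow$ for $k=1,\dots,w$.

**Lemma 9.** *The map $\Phi_a$ has the following properties.*

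- *(a) $\|\Phi_a(y)-\Phi_a(\bar y)\|^2\le\sum_bP_{ab}\|y_b-\bar y_b\|^2$.*
- *(b) It is $\sqrt wP_{ab}$-Lipschitz in the single argument $y_b$.*
- *(c) If all $y_b$ equal the same nonincreasing vector, it returns that vector.*
- *(d) If each $y_b$ has at most $n_b$ nonzero entries in a window, only the first $\lceil\sum_bP_{ab}n_b\rceil$ outputs of that window can be nonzero.*

*Proof.* It suffices to treat one window. Rearrangement preserves the masses of the superlevel sets and makes their overlaps as large as possible. By the layer-cake formula, it cannot decrease $\int y\bar y$ or $\int\min(y,\bar y)$. This gives the classical fact that rearrangement is nonexpansive in $L^2$ and in $L^1$.

Part (a) follows from the $L^2$ bound and Jensen's inequality. If only $y_b$ changes, the $L^1$ bound gives

$$\|\Phi_a(y)-\Phi_a(\bar y)\|_2\le\|y^\downarrow-\bar y^\downarrow\|_{L^1}\le P_{ab}\|y_b-\bar y_b\|_1\le\sqrt wP_{ab}\|y_b-\bar y_b\|_2,$$

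which is (b). In (c), the copies of each coordinate have total mass one. In (d), $y^\downarrow$ vanishes beyond $\sum_bP_{ab}n_b$. □

Give each node $a$ a block of variables $x_a\in\mathbb R^{n\times d}$ with the Euclidean norm. For each $k\le n$, let the *secret* $u_{a,k}$ be a uniformly random coordinate vector in row $k$ of this block. All secrets are independent. For $\eta\ge0$ and an amplitude $\beta>0$, define

$$\psi_b(x_b)_k=\frac{\big(\langle u_{b,k},x_b\rangle-\eta\|x_b\|\big)_+}{(1+\eta\sqrt n)\,v_b},$$

$$T_a(z)=v_a\Big(\beta u_{a,1}+\sum_{k=1}^{n-1}\Phi_a\big((\psi_b(x_b))_b\big)_k\,u_{a,k+1}\Big).$$

With $\bar\lambda=\lambda/\sqrt w$, node $a$ contributes

$$\frac{\mu+\bar\lambda}2\|x_a\|^2-\bar\lambda\langle x_a,T_a(z)\rangle\tag{9}$$

to its owner's loss. Given several disjoint cores, we use separate nodes and blocks for each and add their contributions. A player with no node gets a scalar variable with loss $\mu x^2/2$.

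**Lemma 10.** *This game belongs to $\mathcal G(\mu,L)$, and each $G_i$ is $(\mu+\|L\|)$-Lipschitz in $x^i$.*

*Proof.* Neighboring nodes have different owners. On the blocks of one core, we therefore have $G=\mu I+\bar\lambda(I-T)$, and the Lipschitz bound in $x^i$ follows.

Each $\psi_b$ is $1/v_b$-Lipschitz. By Lemma 9(a) and (8),

$$\|T(z)-T(\bar z)\|^2\le\sum_{a,b}v_a^2P_{ab}\frac{\|x_b-\bar x_b\|^2}{v_b^2}=\sum_b\|x_b-\bar x_b\|^2.$$

Thus $I-T$ is monotone, which gives Assumption 1.

By Lemma 9(b), $\bar\lambda T_a$ is Lipschitz in $x_b$ with constant $\bar\lambda v_a\sqrt wP_{ab}/v_b=A_{ab}$. Player $j$ affects player $i$ through at most two pairs of nodes. One is $(i^-,j^+)$, in the core containing the link $(i,j)$. The other is $(i^+,j^-)$, in the core containing $(j,i)$. These pairs have distinct input blocks and distinct output blocks, and both constants equal $L_{ij}$. Hence $G_i$ is $L_{ij}$-Lipschitz in $x^j$. Changing one opponent at a time gives Assumption 2. □

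Put $\theta=\bar\lambda/(\mu+\bar\lambda)$. By Lemma 9(c), the equilibrium for $\eta=0$ is the point $z^\circ$ with blocks

$$z_a^\circ=\beta v_a\sum_{k=1}^n\theta^ku_{a,k}.\tag{10}$$

Passing from $0$ to $\eta$ changes $v_b\psi_b(x_b)$ by at most $2\eta\sqrt n\|x_b\|$. Lemma 9(a), (8) and strong monotonicity then give

$$\|z^\star-z^\circ\|\le\|G(z^\circ)\|/\mu\le2^{\chi+1}\eta\sqrt n\,\|z^\circ\|.\tag{11}$$

Define the *depth* of the core by $D=1/\log(1/\theta)=1/\log(1+7\chi\mu/\lambda)$. We have $D\ge\lambda/(7\chi\mu)$. Since $\mu/\lambda\le2^\chi$, we also have $D\ge1/(7\chi)$. Hence

$$D\ge\frac{1+\lambda/\mu}{14\chi}.\tag{12}$$

### A.5 Progress per message

Fix a core and a sequence of channels on which messages are sent. For each ordered pair $(a,b)$ of neighboring nodes, keep an integer $\ell_{ab}$, initially $0$. It tracks how many secrets of $b$ may have been delivered to $a$. Let $B$ be the largest multiple of $w$ not exceeding $\max_{a,b}\ell_{ab}$. Define the *level* of $a$ by

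$$\ell_a=B+1+\Big\lceil\sum_bP_{ab}(\ell_{ab}-B)_+\Big\rceil.\tag{13}$$

When a message goes from the owner of $b$ to the owner of $a$, set $\ell_{ab}$ to the value of $\ell_b$ just before the message. This rule also applies to messages on channels outside $F$. After all such updates for the message, recompute $B$ and the levels.

**Lemma 11.** *Levels never decrease, and $\ell_{ab}\le\ell_b$. After $X$ messages on channels of $F$ and any number of other messages,*

$$\ell_a\le w(1+2X/|F|)\quad\text{for all }a.$$

*Proof.* Since $\ell_{ab}\le B+w-1$, we always have $B+1\le\ell_a\le B+w$. A message can therefore raise $B$ only by exactly $w$. When this happens, all $(\ell_{ab}-B)_+$ become zero and every level increases. While $B$ is fixed, (13) is monotone in the $\ell_{ab}$. The first two claims follow by induction.

Call a maximal period with constant $B$ a *phase*. Let $F'$ be the set of channels of $F$ used so far in the current phase, and put $y_a=\ell_a-B$. If $(a,b)=(i^-,j^+)$ and its channel is not in $F'$, then $(\ell_{ab}-B)_+=0$. For every other pair, $(\ell_{ab}-B)_+\le y_b$. Hence $y\le2\cdot\mathbf1+P'y$.

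While $|F'|\le|F|/2$, Lemma 8 gives $\ell_a<B+w$ for all $a$, so the next message cannot end the phase. Every completed phase thus contains more than $|F|/2$ messages on $F$. It follows that $B\le2wX/|F|$. □

Define the *truncated* loss of node $a$ by replacing $\psi_b(x_b)_k$ with $0$ in $T_a$ whenever $k>\ell_{ab}$. By Lemma 9(d) and (13), the output of $\Phi_a$ then vanishes beyond position $\ell_a-1$. Consequently,

$$\text{the truncated loss of $a$ involves only the secrets }u_{a,k}\ (k\le\ell_a)\text{ and }u_{b,k}\ (k\le\ell_{ab}).\tag{14}$$

**Lemma 12.** *Let $F_1,\dots,F_p$ be disjoint cores with depths $D_s$, and put $W=\sum_s|F_s|D_s$. Suppose that on every game in $\mathcal G(\mu,L)$, a protocol sends at most $X$ messages in expectation on the union of these cores. Then its relative error is at least*

$$\varphi(X):=\exp\Big(-\frac{2w}W\Big(\sum_s|F_s|+2X\Big)\Big).$$

*Proof.* Use the game (9) with $\eta>0$. Choose the amplitudes so that the part of $z^\circ$ on core $s$ has squared norm $\omega_s=|F_s|D_s/W$. Then $\|z^\circ\|=1$. Let $J$ be the number of secrets, and let $Q$ bound the number of messages. Neither depends on $d$. Fix the protocol's seed.

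*Auxiliary runs.* For each channel sequence $\mathbf c$ of length at most $Q$, define a run in which the protocol sees the truncated losses and is forced to use the channels $\mathbf c$ and then stop. It chooses its vectors and output by its own rule. Whenever that rule does not prescribe the required action, it uses the zero vector.

The levels in this run are deterministic. By (14) and induction, everything the protocol has seen is a function of the secrets $u_{a,k}$ with $k\le\ell_a$. This has two consequences.

First, let $a,b$ be neighbors owned by $i,j$, and let $V$ be the projection of $V_{ij}$ onto block $b$. The space $V$ was determined just before the last message from $j$ to $i$. It is therefore independent of each $u_{b,k}$ with $k>\ell_{ab}$. Since $\dim V\le Q$,

$$\mathbb E\|\Pi_Vu_{b,k}\|^2\le Q/d.$$

Second, split $z^\circ=z^{\rm head}+z^{\rm tail}$, where the tail consists of the terms of (10) above the final levels. The space $U$ spanned by $\hat z-z^{\rm head}$ is independent of every secret $u$ in the tail, so $\mathbb E\|\Pi_Uu\|^2\le1/d$.

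Let $\mathcal E$ be the event that all these projections have length at most $\eta$, for all sequences $\mathbf c$ and all times. Their number does not depend on $d$. By Markov's inequality and a union bound, $\Pr(\mathcal E)\to1$ as $d\to\infty$, uniformly in the seed.

*The real run.* On $\mathcal E$, every entry $\psi_b(x_b)_k$ removed by truncation is already zero on the accessible subspace. By induction, the real run coincides with the auxiliary run for its own channel sequence. Hence

$$\|\hat z-z^\circ\|^2\ge\|z^{\rm tail}\|^2-\|\Pi_Uz^{\rm tail}\|^2\ge\|z^{\rm tail}\|^2-J\eta^2.$$

Let $X_s$ be the number of messages sent on $F_s$. By (10), Lemma 11 and Jensen's inequality,

$$\|z^{\rm tail}\|^2\ge\sum_s\omega_s\Big[\exp\Big(-\frac{2w(|F_s|+2X_s)}{|F_s|D_s}\Big)-\theta_s^{2n}\Big]\ge\varphi\Big(\sum_sX_s\Big)-\max_s\theta_s^{2n}.$$

Average over the secrets and the seed. Since $\varphi$ is convex, decreasing and at most $1$,

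$$\mathbb E\|\hat z-z^\circ\|^2\ge\varphi(X)-\max_s\theta_s^{2n}-J\eta^2-\Pr(\mathcal E^c).$$

Let $d\to\infty$, then $\eta\to0$, and then $n\to\infty$. By (11), $\|z^\star-z^\circ\|\to0$ uniformly in $d$ and the secrets as $\eta\to0$. The worst-case relative error is therefore at least $\varphi(X)$. □

### A.6 Proof of Theorem 2

*Achievability.* Each player computes its best response $x_0^i$ to opponents playing $0$. Put $\kappa=\|L\|/\mu$. Assumptions 1 and 2 give $\mu\|x_0^i-x_\star^i\|\le\sum_jL_{ij}\|x_\star^j\|$. Hence

$$\|z_0-z^\star\|\le\kappa\|z^\star\|,\qquad\|G(z_0)\|\le\|L\|\|z_0\|\le\mu\kappa(1+\kappa)\|z^\star\|.$$

Set $T=2^\chi R_{\min}$ and $\tau_c=\lceil T/R_c\rceil$. Channel $c$ carries its sender's current strategy at the times $0,\tau_c,2\tau_c,\dots$ smaller than $T$. This uses at most $R_c$ messages, including the one that shares $z_0$, and gives staleness at most $\tau_c$. Moreover,

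$$\tau_{\max}=T/R_{\min},\qquad\Lambda\le T\|L/R\|+\|L\|\le\mu T\rho(R).$$

Theorem 1 therefore applies to Option II with $\gamma=1/(42\mu T\rho(R))$. Since $T\rho(R)\le2^\chi(1+\kappa)\le2^{2\chi}$, we have $m+1\le5\chi$. The relative error is at most

$$11\chi\,2^{4\chi}\exp\Big(-\frac1{420\,\chi\rho(R)}\Big),$$

as required.

For Option I with $\sigma=0$, start from $z_0=0$ and replace $\chi$ by $\chi'=\chi+\lceil\log_2(1+S/\mu)\rceil$. The same calculation applies, because $\|L\|+S\le\mu2^{\chi'}$ and $\|G(0)\|\le(\|L\|+S)\|z^\star\|$.

*Impossibility.* Put $\zeta=\log(1/\mathrm{Err}(R))\ge0$. For $t\ge R_{\min}$, let $H_t=\{c:R_c\le t\}$. Choose a core $F\subseteq H_t$ by Lemma 7. Lemma 12 with $X=t|F|$ gives $\zeta\le6wt/D$. By (12),

$$\zeta\,\frac{1+\|L_{H_t}\|/\mu}t\le C\chi^3.\tag{15}$$

Let $t_k=2^kR_{\min}$. Entrywise,

$$L/R\le\sum_{k=0}^\chi\frac{2L_{H_{t_k}}}{t_k}+\frac L{t_\chi}.$$

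Since $\|L\|/(\mu t_\chi)\le1/t_0$, we obtain

$$\rho(R)\le2\sum_{k=0}^\chi\frac{1+\|L_{H_{t_k}}\|/\mu}{t_k}.$$

Summing (15) gives $\zeta\rho(R)\le C\chi^4$. □

### A.7 Proof of Theorem 3

*Formula (2).* Let $u\ge0$ be a maximizer and put $Z=\sum_{i,j}\sqrt{L_{ij}}u_iu_j$. For every $R$, Cauchy–Schwarz over the links gives

$$Z^2\le\Big(\sum R_{ij}\Big)\sum\frac{L_{ij}}{R_{ij}}u_i^2u_j^2\le\Big(\sum R_{ij}\Big)\|L/R\|.$$

The vector $u$ is positive. Otherwise, replacing each $u_i^4$ by $(1-t)u_i^4+t/N$ would gain $\Omega(\sqrt t)$ and lose only $O(t)$. The Lagrange condition is therefore $\sum_j\sqrt{L_{ij}}u_j=Zu_i^3$. It says that $(u_i^2)_i$ is a positive eigenvector of $L/R^\star$ with eigenvalue $Z$. Thus $\|L/R^\star\|=Z=\sum R^\star_{ij}$, and $\Gamma=Z^2$.

*Formula (3).* Let $v\ge0$ be a maximizer, and put $y=Lv$ and $Z=\sum_jy_j^{2/3}$. For every $R$, Hölder's inequality gives

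$$Z^{3/2}\le\Big(\sum_jR_j\Big)\Big(\sum_j\frac{y_j^2}{R_j^2}\Big)^{1/2}\le\Big(\sum_jR_j\Big)\|L/R\|.$$

The vector $y$ is positive. Otherwise, replacing $v$ by the normalization of $v+t\mathbf1$ would gain $\Omega(t^{2/3})$ and lose only $O(t)$. The Lagrange condition is $\sum_jL_{ij}y_j^{-1/3}=Zv_i$. It shows that $v>0$ and $(L/R^\star)(L/R^\star)^\top v=Zv$. Thus $\|L/R^\star\|=\sqrt Z$ and $\sum_jR_j^\star=Z$, so $\Gamma=Z^{3/2}$.

*Upper bound.* Rescale $R^\star$ so that $\|L/R^\star\|=\mu$. Then $\sum_cR_c^\star=\Gamma/\mu$. For $K\ge1$, the budgets $R_c=\lceil K(1+R_c^\star)\rceil$ sum to at most $2K\mathcal M$ and satisfy $\rho(R)\le2/K$. By Theorem 2, it suffices to take $K=C\chi(\chi+\log(1/\varepsilon))$.

*Lower bound.* Apply Lemma 7 repeatedly to the channels not yet selected. This partitions $\mathcal C$ into cores $F_1,\dots,F_p$, with norms $\lambda_s\in[L_{\min},\|L\|]$. Define $R_c=\lambda_s$ for $c\in F_s$, and let $H_t=\{c:R_c\le t\}$.

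If $H_t$ is nonempty, let $s$ be the first index with $\lambda_s\le t$. All of $H_t$ was still available when $F_s$ was selected, so $\|L_{H_t}\|\le2\lambda_s\le2t$. With $t_k=2^kL_{\min}$, we have $t_{2\chi}\ge\|L\|$, and therefore

$$\|L/R\|\le\sum_{k=0}^{2\chi}\frac{2\|L_{H_{t_k}}\|}{t_k}\le10\chi.$$

By (1), $\sum_s|F_s|\lambda_s\ge\Gamma/(10\chi)$. By (12), $W\ge\mathcal M/(140\chi^2)$.

Now apply Lemma 12 to all these cores at once. A protocol with relative error at most $\varepsilon$ and at most $X$ expected messages must satisfy

$$\log\frac1\varepsilon\le\frac{2w(|\mathcal C|+2X)}W\le\frac{C\chi^4(|\mathcal C|+2X)}{\mathcal M}.$$

Rearranging proves the claim. □

### A.8 Proof of Theorem 4

Both lower bounds use the protocol model only through Lemma 12, and Lemma 10 gives the stated value of $S$. It therefore suffices to prove Lemma 12 for blackboard protocols.

Let $Q$ bound the number of steps, and fix the seed. Consider every sequence of at most $Q$ symbols, each naming a writer or indicating silence. For each sequence, define an auxiliary run with those writers and with the truncated losses, using arbitrary defaults where the protocol's rule is undefined. A write by player $j$ updates the levels as a broadcast by $j$ does.

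Since $L$ is symmetric, that write updates $\ell_{ab}$ for every node $b$ owned by $j$ and every neighbor $a$ of $b$. Thus $\ell_{ab}$ does not depend on $a$. Call it the *public level* of $b$. By (14) and induction over the steps:

- the board depends only on secrets at or below the public levels;
- a player's view depends only on those secrets and on the secrets of its own nodes up to their current levels.

Neighboring nodes have different owners. Each query by the owner of $a$ is therefore independent of $u_{b,k}$ for every neighbor $b$ and every $k>\ell_{ab}$.

In the proof of Lemma 12, replace $V$ by the span of block $b$ of that query. The numbers of sequences and queries do not depend on $d$, so again $\Pr(\mathcal E)\to1$. On $\mathcal E$, the true and truncated losses give the same values and own gradients at every query. The output of an auxiliary run depends only on secrets at or below the final levels. The rest of the proof applies unchanged. □
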